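\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sn}{\sigma_{\mathrm{noise}}}
\newcommand{\xr}{\x^{\mathrm{rMF}}_{\mathrm{choice}}}
\newcommand{\xs}{\x^{\mathrm{SF}}_{\mathrm{choice}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand\labelenumi{(\roman{enumi})}

\title{A Short Proof of the No-Harm Theorem for\\ Robust Multi-Fidelity Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-fidelity Bayesian optimization saves evaluations of an expensive objective by consulting cheaper information sources, which may be misleading. The robust scheme of Mikkola, Martinelli, Filstroff and Kaski has a ``no harm'' theorem, which bounds its regret in terms of the regret of single-fidelity optimization. We give a short proof, built from one scalar recursion and one union bound, that treats exact and noisy observations together. For exact observations it yields the published bound and the published probability in every dimension $d\ge2$ and at every confidence level $q\ge q_0$, where $q_0\le1/2$ tends to zero as the budget grows. With noise, it yields them under an explicit limit on the noise level. None of these restrictions can simply be dropped: we show that the published statement fails for $d=1$, for very small $q$, and for unrestricted noise. The same proof gives a corrected bound in those cases.
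\end{abstract}

\section{INTRODUCTION}

Bayesian optimization (BO) searches for the maximum of a costly function by fitting a Gaussian process (GP) to past evaluations and letting the fitted model choose the next one. Multi-fidelity BO (MFBO) may also query cheaper information sources (ISs). When those sources are poor, it can do worse than single-fidelity BO (SFBO), which ignores them.

\citet{mikkola} designed robust MFBO (rMFBO) to limit this loss. Their method simulates an SFBO run, and replaces an evaluation in that run by a prediction only when the prediction has small variance. Their main theorem says that, given one extra evaluation, rMFBO has regret at most $\varepsilon\max\{T\hat M_Td^{T+1},2\}$ above that of SFBO, with probability greater than $q(1-dae^{-1/b^2})$. Here $T$ is the number of SFBO queries, $d$ is the dimension, $\hat M_T$ measures the sensitivity of the queries to the data, $a$ and $b$ describe the prior, and the user chooses $\varepsilon$ and $q$.

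We prove this bound by following a single number, the distance between the datasets of the real and simulated runs. It obeys an affine recursion, and the regret gap is then controlled by $2T-1$ conditionally Gaussian errors. Predictions and observation noise enter through the same error term, so one recursion replaces the two inductions of the original proof. For $d\ge2$ the argument also improves the factor $Td^{T+1}$ to order $\sqrt{\log T}\,d^{T-1}$ at fixed $q$.

With its parameters unrestricted the published statement is false, so Theorem~\ref{thm} carries a side condition. For exact observations this condition holds whenever $d\ge2$ and $q\ge1/2$. Remark~\ref{rem} gives a corrected bound for all parameters. The counterexamples in Section~\ref{sec:counter} play no part in the proof.

\section{PRELIMINARIES}

\subsection*{Problem setup}

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. There are $m$ sources $f^{(1)},\dots,f^{(m)}:\mathcal X\to\mathbb R$, and we maximize the \emph{primary} source $F:=f^{(m)}$. A query to source $\ell$ costs $\lambda_\ell\in(0,\lambda_m]$. It returns the function value plus $\mathcal N(0,\sn^2)$ noise, independent of the sources and of the noise in every other query of either algorithm. We allow $\sn=0$. For a budget $\Lambda\ge\lambda_m$, put $T:=\lfloor\Lambda/\lambda_m\rfloor$.

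\subsection*{Gaussian process regression}

We use two standard facts. First, let a GP with continuous paths on a compact metric space be observed as above, each location being a measurable function of the earlier observations. Conditionally on the first $n$ observations it is again a GP, with the usual posterior mean and covariance \citep[Section~2.3]{bect}. In particular, the posterior variance does not increase with $n$. The same holds at a bounded stopping time $N$, by restricting to each event $\{N=n\}$.

Second, a centered Gaussian variable $Z$ of variance at most $v^2$ satisfies
\begin{equation}\label{tail}
\Prob(Z>\eta)\le\tfrac12e^{-\eta^2/(2v^2)}\qquad(\eta>0).
\end{equation}

\subsection*{Bayesian optimization}

We view a dataset $\D$ of $t$ input-output pairs as a vector in $\mathbb R^{t(d+1)}$. Let $g_t(\D)$ be the selected maximizer of the acquisition function $\x\mapsto\alpha(\x,m,\D)$. Any initial primary data are shared by the two algorithms and absorbed into the maps $g_t$. All selection rules are measurable. For $t=1,\dots,T$, SFBO queries $F$ at $\x_t^\SF=g_{t-1}(\D_{t-1}^\SF)$, receives $y_t^\SF$, and appends this pair to form $\D_t^\SF$.

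\begin{definition}[Simple regret]
The simple choice $\x_{\mathrm{choice}}$ of a run with budget $\Lambda$ maximizes $F$ among the primary queries of that run. Its regret is $R(\Lambda,\x_{\mathrm{choice}}):=\max_{\mathcal X}F-F(\x_{\mathrm{choice}})$.
\end{definition}

\section{RELATED WORK}

The closest work is \citet{mikkola}, and we know of no other proof of their theorem. The algorithm and the sensitivity constants are theirs. So are two ideas that we keep: comparing the runs through the mean value inequality, and using a last query to stand in for the points that were never evaluated. We use none of their intermediate results.

Taking a union bound only over the points that an algorithm visits is a device of \citet{srinivas}, as is Assumption~\ref{as:der}. Our recursion is an instance of the discrete Gr\"onwall argument. Later regret analyses of MFBO, such as those of \citet{fan}, \citet{hossen} and \citet{lu}, concern different algorithms.

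\section{PITFALLS OF THE EXISTING PROOF}

Three steps of the original argument cannot be reused. A confidence bound of level $q$, proved for one point, is applied at the same level to all rounds and to a continuum of points. The confidence event is taken to be independent of the event that $F$ is Lipschitz, although both depend on $F$. Finally, the loss from the diverging trajectories and the loss from the last query are combined by a maximum, although they can add up.

We need confidence bounds for only finitely many variables, we use no independence between the two events, and we add the two losses. The published constants survive because solving the recursion exactly leaves a spare factor of order $Td^2$.

\section{ROBUST MFBO ALGORITHM}

We recall Algorithm~1 of \citet{mikkola}, run with budget $\Lambda+\lambda_m$ and thresholds $c_1,c_2>0$. Let $\mathcal F_t$ be generated by its actual observations through round $t$, including the initial data. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation of $F$ given $\mathcal F_t$. The algorithm also keeps a simulated single-fidelity dataset $\D_t$.

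Round $t$ takes place if at least $2\lambda_m$ of the budget remains.\footnote{This is the printed loop condition when costs are normalized by $\lambda_m=1$, as they are in the experiments of \citet{mikkola}.} The algorithm computes $\x_t=g_{t-1}(\D_{t-1})$, together with a proposal that maximizes the multi-fidelity acquisition function over inputs and sources. There are two kinds of round.
\begin{enumerate}
\item \emph{Pseudo round.} If $\sigma_{t-1}(\x_t)\le c_1$ and the proposal has relevance $s\ge c_2$, the algorithm executes the proposal and sets $y_t=\mu_t(\x_t)$.
\item \emph{Real round.} Otherwise it queries $F$ at $\x_t$ and calls the answer $y_t$.
\end{enumerate}
It then appends $(\x_t,y_t)$ to form $\D_t$. As in the original theorem, the relevance measure $s$ is arbitrary. After the last round $N$, the algorithm queries $F$ at a maximizer $\hat\x$ of $\mu_N$ over $S:=\{\x:\sigma_N(\x)\le c_1\}$, unless $S$ is empty.

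The index $N$ is a bounded stopping time, and $N\ge T$ because no round costs more than $\lambda_m$. Since posterior variances do not increase, $\x_t\in S$ for every pseudo round $t$.

\section{THEORETICAL RESULTS}

Our task is to bound the regret gap
\[
G:=R(\Lambda+\lambda_m,\xr)-R(\Lambda,\xs)=\max_{t\le T}F(\x_t^\SF)-F(\xr).
\]

\begin{assumption}[Known Gaussian prior]\label{as:gp}
The sources form a centered multi-output GP with differentiable paths, and rMFBO uses its true kernel.
\end{assumption}

\begin{assumption}[Derivative tails]\label{as:der}
There are $a,b>0$ such that $\Prob(\sup_{\mathcal X}|\partial_jF|>L)\le ae^{-L^2/b^2}$ for all $L>0$ and $j\le d$.
\end{assumption}

Put $\delta:=dae^{-1/b^2}$. Let $A_L$ be the event that $F$ is $dL$-Lipschitz for $\norm{\cdot}_\infty$. By Assumption~\ref{as:der} and the convexity of $\mathcal X$,
\begin{equation}\label{lip}
\Prob(A_L)\ge1-dae^{-L^2/b^2}.
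\end{equation}

Let $M_t$ be the supremum of the $\ell_\infty\to\ell_\infty$ norm of the derivative of $g_t$ along the segment from $\D_t$ to $\D_t^\SF$. Put
\[
\hat M_t:=\prod_{k=1}^{t-1}\max\{1,M_k\}.
\]
This is the largest product over a subset of $M_1,\dots,M_{t-1}$, as in \citet{mikkola}; admitting a further factor $M_0$ could only increase it. Those authors also assume a twice differentiable kernel and a $C^2$ acquisition function with definite Hessian at its optimum, in order to differentiate $g_t$. We have no further use for these assumptions, and we set $M_t=\infty$ if $g_t$ fails to be differentiable somewhere on the segment.

For $t\le T$, define
\begin{align*}
u_t&:=\big(y_t-F(\x_t)\big)-\big(y_t^\SF-F(\x_t^\SF)\big),\\
w_t&:=\begin{cases}\frac12\big[(F-\mu_N)(\x_t)-(F-\mu_N)(\hat\x)\big]&\text{in a pseudo round,}\\ 0&\text{in a real round.}\end{cases}
\end{align*}
We call $u_1,\dots,u_{T-1},w_1,\dots,w_T$ the \emph{errors}. The first step is deterministic.

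\begin{proposition}\label{prop}
If $F$ is $\rho$-Lipschitz for $\norm{\cdot}_\infty$ with $\rho\ge1$, and every error has absolute value at most $\eta>0$, then
\begin{equation}\label{path}
G\le\eta\,\hat M_T\Big(2+\sum_{k=1}^{T-1}\rho^k\Big).
\end{equation}
\end{proposition}

\begin{proof}
See Supplementary~\ref{pf:prop}.
\end{proof}

From now on, write $v^2:=c_1^2+2\sn^2$.

\begin{corollary}\label{cor}
For all $L\ge1$ and $\eta>0$, the bound \eqref{path} holds for $\rho=dL$ with probability greater than $\Prob(A_L)-2Te^{-\eta^2/(2v^2)}$.
\end{corollary}

\begin{proof}
The point $\x_t$ and the kind of round $t$ are determined by $\mathcal F_{t-1}$. The first bracket of $u_t$ is fresh noise in a real round. In a pseudo round it is, given $\mathcal F_t$, a centered Gaussian of variance $\sigma_t^2(\x_t)\le c_1^2$. The second bracket is SFBO noise, independent of $F$ and of the rMFBO run. Given $\mathcal F_N$, the variable $w_t$ is a centered Gaussian of standard deviation at most $c_1$, because $\x_t,\hat\x\in S$ in a pseudo round. Thus each of the $2T-1$ errors is a mixture of centered Gaussians of variance at most $v^2$. Apply \eqref{tail} to both tails, take a union bound, and use Proposition~\ref{prop}.
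\end{proof}

The main theorem follows by choosing $L$ and $\eta$.

\begin{theorem}[``No harm'']\label{thm}
Let $\varepsilon>0$, $q\in(0,1)$ and $c_1=\varepsilon/\sqrt{-2\log(1-q)}$. Suppose that $T=1$, or that $d\ge2$ and
\begin{equation}\label{cond}
8e\,v^2\log\frac{4T^2}{1-q}\le\varepsilon^2T^2d^4.
\end{equation}
Then, with probability greater than $q(1-dae^{-1/b^2})$,
\begin{equation}\label{main}
R(\Lambda+\lambda_m,\xr)\le R(\Lambda,\xs)+\varepsilon\max\{T\hat M_Td^{T+1},2\}.
\end{equation}
If $\sn=0$ and $T,d\ge2$, then \eqref{cond} holds for every $q\ge q_0:=1-(2T)^{-32/(T^2d^4)}$, and $q_0\le1/2$.
\end{theorem}

\begin{proof}
See Supplementary~\ref{pf:thm}.
\end{proof}

For $T=10$, we have $q_0<0.06$ when $d=2$ and $q_0<0.001$ when $d=6$. For $T=10$, $d=2$ and $q=0.9$, condition \eqref{cond} allows any $\sn\le2\varepsilon$. \citet{mikkola} treat noise only in their trajectory bound, under a different restriction on $\sn$ and with a reduced probability. Under \eqref{cond} no reduction is needed.

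\begin{remark}[All dimensions, confidence levels and noise levels]\label{rem}
Let $\delta<1$, and let $d$, $T$, $q$, $c_1$ and $\sn$ be arbitrary. Put $\beta:=\big(2\log\frac{2T}{(1-q)(1-\delta)}\big)^{1/2}$. Corollary~\ref{cor} with $L=1$ and $\eta=\beta v$ gives
\begin{equation}\label{all}
G\le\beta v\,\hat M_T\Big(2+\sum_{k=1}^{T-1}d^k\Big)\le\tfrac32\beta v\max\{T\hat M_Td^{T+1},2\}
\end{equation}
with probability greater than $q(1-\delta)$. For exact observations, the conclusion of Theorem~\ref{thm} therefore holds for every $d$, $T$ and $q$ once the threshold is lowered to $c_1=2\varepsilon/(3\beta)$.
\end{remark}

\section{COUNTEREXAMPLES}\label{sec:counter}

Theorem~\ref{thm} restricts the dimension, the confidence level and the noise. With the published threshold $c_1$, each of the three needs some restriction.

\begin{proposition}\label{prop:counter}
In each case below there is an instance that satisfies Assumptions~1--6 of \citet{mikkola}, has $c_1=\varepsilon/\sqrt{-2\log(1-q)}$ and $\hat M_T=1$, and has $\Prob(G\le C\varepsilon)<q(1-\delta)$.
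\begin{enumerate}
\item $d=1$, any $T\ge2$ and any $C<T+1$, with $\sn=0$, $q$ close to $1$ and $\delta$ close to $0$.
\item Any $d$, any $T\ge6$ and any $C>0$, with $\sn=0$ and $q$ close to $0$.
\item Any $d$, any $T\ge2$ and any $C>0$, with $\sn=1$, $q=0.9$ and $\varepsilon$ close to $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Supplementary~\ref{pf:counter}.
\end{proof}

Taking $C=Td^{T+1}$ refutes the unrestricted statement in each case. For $d=1$, $\sn=0$, $\delta\le1/2$ and the published threshold, the first bound in \eqref{all} is $(T+1+o(1))\varepsilon\hat M_T$ as $q\to1$ with $T$ fixed. By (i), the constant $T+1$ is optimal in this limit.

The examples use finite-rank kernels, constant relevance measures and purpose-built acquisition functions, all of which the original theorem permits. They say nothing against the empirical performance of rMFBO.

\section{CONCLUSIONS}

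The no-harm guarantee follows from an affine recursion for the distance between two datasets and a union bound over $2T-1$ errors. This gives the published constants under the hypothesis of Theorem~\ref{thm}, and the corrected bound \eqref{all} without it. We have not determined the exact set of parameters for which the published constants are valid, and the exponential dependence on $T$ remains.

\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs}

\subsection{Proposition~\ref{prop}}\label{pf:prop}

\begin{proof}
We may assume $\hat M_T<\infty$. Put $\Delta_t:=\norm{\D_t-\D_t^\SF}_\infty$. The first queries agree, so $\Delta_1=|u_1|$. For $1\le t<T$, the mean value inequality shows that the next queries $\x_{t+1}$ and $\x_{t+1}^\SF$ differ by at most $M_t\Delta_t$. Their $F$-values then differ by at most $\rho M_t\Delta_t$, and their recorded outputs by at most $\rho M_t\Delta_t+|u_{t+1}|$. Hence
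\[
\Delta_{t+1}\le\rho\max\{1,M_t\}\,\Delta_t+|u_{t+1}|.
\]
Unrolling gives $\Delta_t\le\eta\hat M_t(1+\rho+\dots+\rho^{t-1})$ for $t<T$. Inserting this into the bound on the $F$-values,
\begin{equation}\label{drift}
F(\x_t^\SF)-F(\x_t)\le\eta\hat M_T\sum_{k=1}^{T-1}\rho^k\qquad(t\le T).
\end{equation}

In a real round, rMFBO has queried $F$ at $\x_t$. In a pseudo round, $\x_t\in S$ gives $\mu_N(\x_t)\le\mu_N(\hat\x)$, so $F(\x_t)\le F(\hat\x)+2w_t$. In both cases,
\begin{equation}\label{last}
F(\x_t)-F(\xr)\le2w_t.
\end{equation}
Add \eqref{drift} and \eqref{last}, use $2w_t\le2\eta\hat M_T$, and maximize over $t\le T$.
\end{proof}

\subsection{Theorem~\ref{thm}}\label{pf:thm}

\begin{proof}
If $T=1$, then $G\le2w_1$ by \eqref{last}, which needs no hypothesis on $F$ or on the errors. By \eqref{tail}, $\Prob(w_1>\varepsilon)\le(1-q)/2$, which proves this case. Now let $T,d\ge2$. We may assume $\delta\le1$. Choose
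\[
L:=\sqrt{1+1/T},\qquad\eta:=v\sqrt{2\log\frac{4T^2}{1-q}}.
\]

\emph{The bound.} Since $\rho=dL\ge2$, we have $2+\sum_{k=1}^{T-1}\rho^k\le2\rho^{T-1}\le2\sqrt e\,d^{T-1}$. So \eqref{path} implies
\[
G\le2\sqrt e\,\eta\,\hat M_Td^{T-1}\le\varepsilon T\hat M_Td^{T+1},
\]
where the last step is exactly \eqref{cond}.

\emph{The probability.} We took $L>1$ to ensure that $\Prob(A_L)\ge1/(2T)$. Indeed, if $a\ge1$, then $e^{-1/b^2}=\delta/(da)\le1/2$, and \eqref{lip} gives
\[
\Prob(A_L)\ge1-\delta e^{-1/(Tb^2)}\ge1-2^{-1/T}\ge\frac1{2T}.
\]
The case $a<1$ is degenerate. By Assumption~\ref{as:der}, each Gaussian variable $\partial_jF(\x)$ then has an atom at zero and so vanishes almost surely. Integrating along segments, $F$ is almost surely constant and $\Prob(A_L)=1$. In either case, Corollary~\ref{cor} gives \eqref{path} with probability greater than
\[
\Prob(A_L)-\frac{1-q}{2T}\ge q\,\Prob(A_L)\ge q(1-\delta).
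\]

\emph{Exact observations.} Let $\sn=0$ and $r:=-\log(1-q)$. Condition \eqref{cond} reads $4e(1+2\log(2T)/r)\le T^2d^4$. For $q\ge q_0$ the left side is at most $4e+eT^2d^4/4$, which suffices because $T^2d^4\ge64$. Finally, $q_0$ decreases in $T\ge2$ and in $d$, and equals $1/2$ at $T=d=2$.
\end{proof}

\section{Counterexample details}\label{pf:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $m=2$, $\lambda_1=1/2$, $\lambda_2=1$, $\Lambda=T$ and no initial data. The domain is a cube centered at the origin. The auxiliary source is the constant function $f^{(1)}\equiv Z$, where $Z$ is standard normal. Given smooth maps $g_t$ with values in the interior of $\mathcal X$, put
\[
\alpha(\x,2,\D)=-\norm{\x-g_t(\D)}_2^2,\qquad\alpha(\x,1,\D)=1-\norm{\x}_2^2.
\]
These functions are smooth, with Hessian $-2I$ in $\x$, and the multi-fidelity proposal always uses source~1. Each $F$ below is a finite Gaussian combination of smooth functions, so only the derivative tails remain to be checked.

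For (i) and (ii), take $\sn=0$ and $s\equiv c_2$, and write $c=c_1$. Let $F=F_0+\tau Z\psi$, where $\tau>0$ and $F_0$ is independent of $Z$. Here $\psi$ is smooth and attains its maximum $1$ and its minimum $-1$ at one point each. We will arrange that $\psi(\x_t)=0$, and that $\operatorname{Var}F_0\le c^2$ at every $\x_t$ and on the support of $\psi$. Then every round is a pseudo round, with $\mu_t=\tau Z\psi$ and $y_t=0$. The only primary query $\hat\x$ is almost surely one of the two extremal points of $\psi$, and
\begin{equation}\label{gap}
G=\max_{t\le T}F(\x_t^\SF)-F_0(\hat\x)-\tau|Z|.
\end{equation}

\emph{Case (i).} Fix $\theta\in(0,1)$ with $(T+1)\theta^T>C$. Let $\mathcal X=[-T-3,T+3]$ and $F_0(x)=Vx$ with $V\sim\mathcal N(0,c^2)$. Let $\psi$ be supported in $[-1,-\theta]$. Put $\tau=c^2$, $\varepsilon=1$ and $q=1-e^{-1/(2c^2)}$. Choose a smooth $\chi$ with $|\chi'|\le1$, $|\chi|\le T+1$ and $\chi(y)=y$ on $[0,T]$. Set $g_0=1$ and $g_t(\D)=1+\chi(y)$, where $y$ is the last output in $\D$. Then $\hat M_T=1$, and $\x_t=1$ for all $t$.

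With $B=\sup|\psi'|$, we have $\sup|F'|\le\max_\pm|V\pm Bc^2Z|$. So Assumption~\ref{as:der} holds with $a=2$ and $b^2=2c^2(1+B^2c^2)$. Consequently $1-q(1-\delta)=O(e^{-1/(2c^2)})$ as $c\to0$.

If $\theta\le V\le1$ and $|Z|\le1$, then $\x_t^\SF=1+V+\dots+V^{t-1}$. For small $c$, \eqref{gap} then gives
\[
G\ge V+\dots+V^T+\theta V-c^2\ge(T+1)\theta^T-c^2>C.
\]
This event has probability $\exp(-(\theta^2+o(1))/(2c^2))$, which exceeds $1-q(1-\delta)$ for small $c$.

\emph{Case (ii).} On $\mathcal X=[-1,1]^d$, choose smooth $\phi_1,\phi_2,\phi_3,\psi$ with disjoint supports and values in $[-1,1]$. Let each $\phi_i$ equal $1$ at one interior point and $-1$ at another. Let the $g_t$ be constant maps that cycle through these six points, so that $\hat M_T=1$. Put $F_0=\sum_iV_i\phi_i$ with independent $V_i\sim\mathcal N(0,c^2)$, and take $\tau=\varepsilon\le c$ and $q=1-e^{-\varepsilon^2/(2c^2)}$.

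If $B$ bounds the partial derivatives of the four functions, Assumption~\ref{as:der} holds with $a=4$ and $b^2=2B^2c^2$. Fix $c$ so small that $\delta\le1/2$. By \eqref{gap}, $G=\max_i|V_i|-\varepsilon|Z|$, so
\[
\Prob(G\le C\varepsilon)\le(\varepsilon/c)^3\,\mathbb E\big[(C+|Z|)^3\big]=O(\varepsilon^3).
\]
As $\varepsilon\to0$, this falls below $q(1-\delta)\ge q/2\sim\varepsilon^2/(4c^2)$.

\emph{Case (iii).} Take $s\equiv0$, so that there are exactly $T$ rounds and all are real. Let $\mathcal X=[-3,3]^d$, and let $\mathbf e$ be the first coordinate vector. Put $F(\x)=V\langle\x,\mathbf e\rangle$, with $V\sim\mathcal N(0,\gamma^2)$ independent of $Z$. Assumption~\ref{as:der} holds with $a=1$ and $b^2=2\gamma^2$; fix $\gamma$ so that $\delta\le0.1$. Set $g_0=\mathbf e$ and $g_t(\D)=(2+\tanh y)\,\mathbf e$, where $y$ is the first output in $\D$. Then $\hat M_T=1$.

The posterior variance of $V$ is at least $(\gamma^{-2}+9T)^{-1}$. Hence, for small $\varepsilon$, every $\x\in S$ has $|\langle\x,\mathbf e\rangle|\le1$. On $\{V>0\}$ the last query therefore brings no improvement, and $G=V(\tanh y_1^\SF-\tanh y_1)$. The event $\{V>0,\ y_1^\SF>y_1\}$ has probability $1/4$, so
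\[
\limsup_{\varepsilon\to0}\Prob(G\le C\varepsilon)\le\tfrac34<0.81\le q(1-\delta).\qedhere
\]
\end{proof}

\end{document}
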